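# On reciprocal multiports without ideal transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which passive reciprocal multiports can be realized by resistors, capacitors and coupled coils, with no ideal transformers, when additional uncontrollable modes are permitted. Let $Z$ be a symmetric positive-real matrix with no pole at the origin and with a proper inverse $Y$. We prove that $Z$ is the impedance of a network of resistors, capacitors and imperfectly coupled two-winding transformers if and only if $Z(0)$ and $Y(\infty)$ can be realized by resistors alone. For an arbitrary passive reciprocal behavior, the condition is that some RLC network reproduces certain coefficients, of order at most two, at zero and at infinity. If perfect coupling is allowed, then only the origin matters. In that case we obtain a finite test, which is explicit for networks with a common ground. Examples show that the additional modes cannot always be avoided, and that deciding realizability is NP-hard.

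## 1 Introduction

Every symmetric positive-real matrix is the impedance of a network of resistors, inductors, capacitors and ideal transformers, called an RLCT network (see, e.g., McMillan, 1952; Newcomb, 1966; Anderson and Vongpanitlerd, 1973). Hughes (2017) extended this result to all passive reciprocal behaviors, whether or not they are controllable. The ideal transformer is, however, a double limit of a pair of coils, in which the coupling becomes perfect and the inductances become infinite. For one-ports neither limit is needed. Brune (1931) used finite, perfectly coupled coils, and Bott and Duffin (1949) dispensed with coupling altogether. For multiports, the general synthesis procedures all rely on ideal transformers.

Some multiports must be lost when ideal transformers are excluded. At zero frequency every coil is a short circuit, and at infinite frequency imperfectly coupled coils are open circuits. So at these two frequencies the network has to obey the restrictions on networks with no coupling. We prove that restrictions arising at these two frequencies are the only ones, provided that additional uncontrollable modes are accepted, as they are in the Bott–Duffin procedure.

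Section 3 reviews the earlier work. Section 4 states a result in two parts, which we call the *coupled coil theorem*. Part 1 (Theorem 3) treats imperfect coupling, and part 2 (Theorem 4) allows perfect coupling. Neither part assumes controllability, strict passivity, or the existence of an impedance. When the impedance $Z$ is finite at zero and the admittance $Y$ is finite at infinity, the criterion involves only the constant matrices $Z(0)$ and $Y(\infty)$ (Theorem 5). The proofs are constructive and are given in Section 5.

Sections 6 and 7 concern networks with a common ground in which perfect coupling is allowed. For these we make the criterion explicit for every passive reciprocal behavior (Theorem 10). Section 8 contains two examples. The first shows that uncontrollable modes can be unavoidable. The second shows that the realizability problem includes the recognition of completely positive matrices.

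## 2 Notation and Preliminaries

We use one symbol for a quadratic form and its symmetric bilinear form, so $f(x)=f(x,x)$. For a symmetric matrix $M$, the notation $M>0$ ($M\ge0$) means positive (non-negative) definite. We consider behaviors
$$
\mathcal B=\{(i,v): P(\tfrac d{dt})i=Q(\tfrac d{dt})v\},\qquad P,Q\in\mathbb R^{n\times n}[s],\tag{2.1}
$$
where $[P\ \ {-Q}]$ has normal rank $n$. All trajectories are taken to be smooth. This loses nothing, since the smooth solutions of such an equation determine its weak solutions.

Two behaviors have the same controllable part precisely when their matrices $[P\ \ {-Q}]$ have the same kernel over $\mathbb R(s)$ (Polderman and Willems, 1998). We say that a network *realizes $\mathcal B$ up to uncontrollable modes* if its driving-point behavior has the same controllable part as $\mathcal B$. When $Q$ is nonsingular, this just says that the network has impedance $Q^{-1}P$.

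Throughout, we fix $m$ terminals and $n$ ports. Each port is an ordered pair of terminals, and the ports form no cycle. The usual cases are separate ports ($m=2n$) and a common ground ($m=n+1$). All the networks in a given statement have the same arrangement of ports.

An *RLCM network* is a finite directed graph whose edges are positive resistors, positive capacitors and windings. Each terminal is attached to a node, and several terminals may share a node. The winding voltages and currents satisfy $v_w=L\frac{d}{dt}i_w$ with $L\ge0$. The network is *loosely coupled* if $L>0$, and is an *RLC network* if, in addition, $L$ is diagonal. A *two-winding transformer* is a pair of windings, coupled only to each other, with a positive definite inductance matrix. Its coupling coefficient is therefore less than one in magnitude.

Every RLCT network has the following *normal form*. Scale the element variables so that all element values are one. The wires and ideal transformers confine the port and element voltages to a subspace
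$$K\subseteq\mathbb R^n\oplus\mathcal R\oplus\mathcal C\oplus\mathcal L,$$
where the last three Euclidean spaces hold the resistor, capacitor and inductor coordinates. The network equations are
$$
(v,r,c,l)\in K,\qquad (-i,\,r,\,\tfrac{d}{dt}c,\,i_L)\in K^\perp,\qquad l=\tfrac d{dt}i_L.\tag{2.2}
$$
Every subspace $K$ arises from some ideal transformer. The driving-point behavior is unaffected by orthogonal changes of coordinates in $\mathcal R$, $\mathcal C$ or $\mathcal L$. It is also unaffected by adjoining a network that is isolated from the ports.

Finally, let $K'$ be the subspace of an RLC network with unit inductors, and couple those inductors with $L=TT^T$, where $T$ need not be square. The resulting RLCM network has the normal form
$$
K=\{(v,r,c,l):(v,r,c,Tl)\in K'\}.\tag{2.3}
$$
To verify this, put $i_L=T^Ti_w$ and note that $K^\perp=\operatorname{diag}(I,T^T)K'^\perp$.

## 3 Synthesis with and without ideal transformers

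We use passivity and reciprocity in the sense of Hughes (2017), and only through the following result of that paper.

**Lemma 1.** *The behavior $\mathcal B$ in (2.1) is passive and reciprocal if and only if it is the driving-point behavior of an RLCT network.*

This includes the classical case of a controllable behavior with a symmetric positive-real impedance.

It is standard practice to absorb an ideal transformer into coupled coils when a suitable inductor lies across it, as happens in Brune's one-port networks. A general multiport realization provides no such inductors. The known restrictions on networks without ideal transformers come from resistor networks, whose impedance and admittance matrices are paramount (Cederbaum, 1958; Slepian and Weinberg, 1958). For a two-port matrix $M$, this means
$$|M_{12}|\le\min(M_{11},M_{22}),\tag{3.1}$$
and for separate ports (3.1) is also sufficient. The necessity of the conditions in Theorem 5 is an elementary observation of this kind. The content of that theorem is their sufficiency, of which we know no earlier proof.

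More recently, Milton and Seppecher (2008) characterized the responses of transformerless networks at a single given frequency. Solgun and DiVincenzo (2015) applied multiport Brune synthesis, with ideal transformers, to superconducting circuits. Hughes (2018) found the least numbers of inductors and capacitors needed in Lemma 1. For the uncontrollability of the Bott–Duffin networks, see Hughes and Smith (2017).

Our proofs use three classical ideas. Resistors are regarded as ports of a lossless network, as in Darlington (1939). Networks are changed by linear transformations of their internal coordinates, as in Howitt (1931). Surplus factors are introduced through constant-resistance networks. The new steps are to identify exactly what a change of the inductance matrix can accomplish (Lemma 8), and then to use surplus factors to remove every other discrepancy between two networks with the same limiting data (Lemma 9).

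## 4 Networks with coupled coils

Let $\mathcal B$ be passive and reciprocal. For real $s>0$ and vectors with $P(s)i=Q(s)v$, put
$$y_s(v)=z_s(i)=i^Tv.$$
Put $y_s(v)=\infty$ if there is no such $i$, and $z_s(i)=\infty$ if there is no such $v$. Thus $y_s(v)=v^TY(s)v$ and $z_s(i)=i^TZ(s)i$ whenever these matrices exist.

Let $K$ be the normal form of any network that realizes $\mathcal B$ up to uncontrollable modes. Then, for all but finitely many $s>0$,
$$
\begin{aligned}
y_s(v)&=\min\{\|r\|^2+s\|c\|^2+s^{-1}\|l\|^2:(v,r,c,l)\in K\},\\
z_s(i)&=\min\{\|r\|^2+s^{-1}\|c\|^2+s\|l\|^2:(-i,r,c,l)\in K^\perp\}.
\end{aligned}\tag{4.1}
$$
Indeed, (2.2) with $s$ in place of $d/dt$ is the stationarity condition for either problem, and orthogonality gives the value $i^Tv$. In particular, $y_s$ and $z_s$ are well defined. Each is a quadratic form on a fixed subspace and is rational in $s$.

**Definition 2 (Limiting data).** Let $D$ be the subspace of those $v$ for which $y_s(v)$ stays bounded as $s\downarrow0$. On $D$, write
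$$y_s=y^{(0)}+sy^{(1)}+s^2y^{(2)}+O(s^3),$$
and let $E\subseteq D$ be the kernel of $y^{(0)}$. The *limiting data at $0$* are
$$D,\qquad y^{(0)}|_{D\times D},\qquad y^{(1)}|_{E\times D},\qquad y^{(2)}|_{E\times E}.$$
The *limiting data at $\infty$* are defined in the same way with $z_{1/s}$ in place of $y_s$.

**Theorem 3 (Coupled coil theorem, part 1).** *Let $\mathcal B$ be passive and reciprocal. The following are equivalent.*

1. *A loosely coupled network realizes $\mathcal B$ up to uncontrollable modes.*
2. *Some RLC network has the same limiting data as $\mathcal B$ at both $0$ and $\infty$.*
3. *There is a network of resistors, capacitors and two-winding transformers whose driving-point behavior $\mathcal B'$ satisfies*
$$g(\tfrac d{dt})\mathcal B'\subseteq\mathcal B\subseteq\mathcal B'\tag{4.2}$$
*for a nonzero polynomial $g$ whose roots are all real and negative.*

**Theorem 4 (Coupled coil theorem, part 2).** *Let $\mathcal B$ be passive and reciprocal. The following are equivalent.*

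1. *An RLCM network realizes $\mathcal B$ up to uncontrollable modes.*
2. *Some RC network has the same limiting data as $\mathcal B$ at $0$.*
3. *Some RC network with at most $m^2$ nodes has the same limiting data as $\mathcal B$ at $0$.*

When $E=\{0\}$ the coefficients of positive order drop out, and we obtain the following result.

**Theorem 5.** *Let $Z\in\mathbb R^{n\times n}(s)$ be symmetric and positive-real, with no pole at $0$.*

1. *$Z$ is the impedance of an RLCM network if and only if $Z(0)$ is the impedance of a resistor network.*
2. *Suppose also that $Y=Z^{-1}$ exists and is proper. Then $Z$ is the impedance of a loosely coupled network if and only if $Z(0)$ is the impedance of a resistor network and $Y(\infty)$ is the admittance of a resistor network. In that case, resistors, capacitors and two-winding transformers suffice.*

**Remark 6.** The two resistor networks in Theorem 5 need not be related in any way. The matrix $Z$ may have poles and zeros elsewhere on the imaginary axis, and its real part there may be singular. For two separate ports, the whole test in part 2 is that $Z(0)$ and $Y(\infty)$ satisfy (3.1). For a common ground and nonsingular $Z(0)$, it is that $Y(0)$ and $Y(\infty)$ have non-positive off-diagonal entries and non-negative row sums, as follows by star–mesh elimination of the internal nodes.

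Condition 3 of Theorem 4 involves only finitely many graphs, once parallel elements are merged. Hence, for behaviors with real algebraic coefficients, it can be decided by quantifier elimination.

## 5 Proof of the coupled coil theorem

For a network in normal form, let
$$
K_0=\{x:(x,0)\in K\},\qquad K_\infty=\{x:(x,0)\in K^\perp\},
$$
where $x\in\mathbb R^n\oplus\mathcal R\oplus\mathcal C$. These are the admissible voltages with the inductors shorted, and the admissible currents with the inductors open. They are orthogonal to each other. By (2.3), coupling the inductors never changes $K_0$, and it does not change $K_\infty$ if $L>0$.

For $\nu\in\{0,\infty\}$, let $W_\nu$ be the projection of $K_\nu$ onto $\mathbb R^n\oplus\mathcal R$, and let
$$\gamma_\nu(u)=\min\{\|c\|^2:(u,c)\in K_\nu\},\qquad u\in W_\nu.$$
We call $(W_\nu,\gamma_\nu)$ the *reduced pair at $\nu$*.

The reduced pair at $0$ determines the limiting data at $0$, as follows. Let $\mathcal N=\{r:(0,r)\in W_0\}$. For $v$ in the projection of $W_0$ onto $\mathbb R^n$, let $\hat v=(v,hv)$ be the unique element of $W_0$ with $hv\perp\mathcal N$. Define $\kappa v\in\mathcal N$ by
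$$\langle\kappa v,r\rangle=\gamma_0(\hat v,(0,r))\quad\text{for all } r\in\mathcal N.$$

**Lemma 7.** *The following hold.*

1. *$D$ is the projection of $W_0$ onto $\mathbb R^n$, and $y^{(0)}(v)=\|hv\|^2$.*
2. *If $v\in E$ and $v'\in D$, then $y^{(1)}(v,v')=\gamma_0(\hat v,\hat v')$ and $y^{(2)}(v)=-\|\kappa v\|^2$.*
3. *$E=\{0\}$ if and only if the impedance exists and has no pole at $0$. In that case,*
$$i^TZ(0)i=\max_{v\in D}\big(2i^Tv-y^{(0)}(v)\big),$$
*so $Z(0)$ and the limiting data at $0$ determine each other.*

*The same statements hold at $\infty$, with $(W_\infty,\gamma_\infty)$, $z_{1/s}$ and $Y(\infty)$ in place of $(W_0,\gamma_0)$, $y_s$ and $Z(0)$.*

The proof is in Appendix A. We next show that, once the reduced pairs agree, an entire behavior can be transferred from one network to another by choosing the inductance matrix.

**Lemma 8.** *Let $N$ be an RLCT network and $N'$ an RLC network with the same resistor space $\mathcal R$.*

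1. *If their reduced pairs agree at $0$ and at $\infty$, then the driving-point behavior of $N$ is that of a loosely coupled network.*
2. *If their reduced pairs agree at $0$, then it is that of an RLCM network.*

**PROOF.** Primes refer to $N'$, whose inductors we may take to have unit value. We begin with part 1, and first arrange that $K_0=K_0'$ and $K_\infty=K_\infty'$.

Let $X_\nu=\{c:(0,c)\in K_\nu\}$. There is a linear map $\alpha_\nu:W_\nu\to X_\nu^\perp\subseteq\mathcal C$ such that
$$K_\nu=\{(u,\alpha_\nu u+c):u\in W_\nu,\ c\in X_\nu\},\qquad \gamma_\nu(u)=\|\alpha_\nu u\|^2.$$
Since $K_0\perp K_\infty$, the three spaces $X_0$, $X_\infty$ and $H=\alpha_0W_0+\alpha_\infty W_\infty$ are mutually orthogonal. For the same reason, $\langle\alpha_0u,\alpha_\infty\tilde u\rangle=-\langle u,\tilde u\rangle$. Hence
$$\|\alpha_0u+\alpha_\infty\tilde u\|^2=\gamma_0(u)+\gamma_\infty(\tilde u)-2\langle u,\tilde u\rangle.$$
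The right-hand side is the same for both networks. So
$$\alpha_0u+\alpha_\infty\tilde u\longmapsto\alpha_0'u+\alpha_\infty'\tilde u\tag{5.1}$$
is a well-defined isometry of $H$ onto $H'$.

Write $\mathcal C=H\oplus X_0\oplus X_\infty\oplus X_*$ as an orthogonal sum. An isolated open capacitor adds one dimension to $X_0$. An isolated shorted capacitor adds one to $X_\infty$. An isolated capacitor–inductor loop adds one to $X_*$. None of these changes the reduced pairs. By adjoining them to either network, we make the corresponding dimensions equal. Then (5.1) extends to an orthogonal map of $\mathcal C$ onto $\mathcal C'$ that respects the decompositions. Applying this map to the capacitor coordinates of $N$ gives $K_0=K_0'$ and $K_\infty=K_\infty'$.

We now choose the coupling. We may assume that $K$ projects onto all of $\mathcal L$. Indeed, after an orthogonal change of coordinates, any remaining inductors are shorted and isolated, and can be deleted. The projection of $K$ onto the other coordinates is $K_\infty^\perp$. So there is a linear surjection $\theta:\mathcal L\to K_\infty^\perp/K_0$ with
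$$K=\{(x,l):x+K_0=\theta l\}.$$
Likewise, if $\mathcal M$ is the projection of $K'$ onto $\mathcal L'$, there is a surjection $\theta':\mathcal M\to K_\infty^\perp/K_0$ with
$$K'=\{(x,l'):l'\in\mathcal M,\ x+K_0=\theta'l'\}.$$
Choose a linear $T_0:\mathcal L\to\mathcal M$ with $\theta'T_0=\theta$. Then $T_0\mathcal L+\ker\theta'=\mathcal M$.

Adjoin to $N$ isolated open inductors with coordinates $l_1\in\ker\theta'$, and isolated shorted inductors with coordinates $l_2\in\mathcal M^\perp$. Put
$$T(l,l_1,l_2)=T_0l+l_1+l_2.$$
Then $(x,T(l,l_1,l_2))\in K'$ if and only if $l_2=0$ and $(x,l)\in K$. These conditions define the subspace of the enlarged $N$. By (2.3), coupling the inductors of $N'$ with $L=TT^T$ therefore gives the behavior of $N$. Since $T$ is onto, $L>0$.

For part 2, use only $\alpha_0$ and $X_0$ in the first step, which gives $K_0=K_0'$. Next, insert an inductor in series with every resistor, capacitor and terminal of $N'$. This preserves $K_0'$. It also makes $K_\infty'=\{0\}$, because the ports form no cycle. The range of $\theta'$ now contains that of $\theta$, so $T_0$ exists as before, and we take $L=T_0T_0^T$. ∎

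It remains to pass from equal limiting data to equal reduced pairs. For this we use a one-port with a parameter $\tau>0$ and two parallel branches:

- The first branch is a winding in series with a unit resistor $a$.
- The second is a capacitor of value $\tau$, in series with the parallel connection of a second winding and a unit resistor $b$.

The two windings have inductance matrix $\tau\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]>0$. With winding currents $i_1,i_2$ and capacitor voltage $u$, the equations are
$$
v=i_1+\tau\tfrac d{dt}(i_1+i_2),\qquad v-u=\tau\tfrac d{dt}(i_1+2i_2),
$$
$$
\tau\tfrac d{dt}u=v-u+i_2,\qquad i=i_1+\tau\tfrac d{dt}u.
$$
These have a solution for every $v$ and every initial state. They give $i-v=i_1+i_2-u$, and the driving-point behavior is
$$(\tau\tfrac d{dt}+1)(i-v)=0.\tag{5.2}$$

To *split* a resistor is to replace it by this one-port, scaled to the same resistance. By (5.2), every trajectory of a network survives a splitting. Conversely, $\tau\frac d{dt}+1$ maps each new trajectory to an old one. So (4.2) holds with $g(s)=\tau s+1$, and the controllable part is unchanged.

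Shorting or opening the two windings shows how splitting affects the reduced pairs. Let $\rho$ be the coordinate of the original resistor, and $\rho_a,\rho_b$ those of the new ones. Then
$$
\begin{array}{lll}
\text{in }W_0: & (\rho_a,\rho_b)=(\rho,0), & \gamma_0\text{ increases by }\tau\rho^2;\\[2pt]
\text{in }W_\infty: & (\rho_a,\rho_b)=(0,\rho), & \gamma_\infty\text{ increases by }\rho^2/\tau.
\end{array}\tag{5.3}
$$

**Lemma 9.** *Let $N$ and $N'$ have the same limiting data at $0$ and $\infty$ (resp., at $0$). Then they can be given the same reduced pairs at $0$ and $\infty$ (resp., at $0$) by finitely many of the following operations: splitting a resistor of either network; adjoining an isolated RLC network to either network; and changing the resistor coordinates of $N$ orthogonally.*

**PROOF.** None of the operations changes the limiting data. We prove the statement for both frequencies. For the other statement, omit the steps that concern $\infty$.

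**Step 1: separating the two frequencies.** Split every resistor of both networks with $\tau=1$. By (5.3), we then have $\mathcal R=\mathcal R_a\oplus\mathcal R_b$ with
$$W_0\subseteq\mathbb R^n\oplus\mathcal R_a,\qquad W_\infty\subseteq\mathbb R^n\oplus\mathcal R_b,\tag{5.4}$$
and similarly for $N'$.

**Step 2: matching the subspaces.** By Lemma 7, the two networks have the same $D$ and $E$. Also $\|hv\|=\|h'v\|$ on $D$, and $\|\kappa v\|=\|\kappa'v\|$ on $E$. So $hv\mapsto h'v$ and $\kappa v\mapsto\kappa'v$ are isometries on $hD$ and $\kappa E$, respectively.

Write $\mathcal R_a=hD\oplus\mathcal N\oplus\mathcal R_*$ as an orthogonal sum, and recall that $\kappa E\subseteq\mathcal N$. An isolated open resistor adds one dimension to $\mathcal N$. An isolated resistor–inductor loop adds one to $\mathcal R_*$. Both resistors have zero coordinate in $W_\infty$, so they may be counted in $\mathcal R_a$. We use them to make the dimensions equal for $N$ and $N'$.

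The two isometries now extend to an orthogonal map of $\mathcal R_a$ onto $\mathcal R_a'$ that takes $\mathcal N$ to $\mathcal N'$. After applying it to $N$, we have
$$W_0=W_0',\qquad h=h',\qquad \kappa|_E=\kappa'|_E.$$
By (5.4), this does not affect the reduced pair at $\infty$. We treat $\mathcal R_b$ in the same way, with shorted resistors in place of open ones.

**Step 3: matching the forms.** Let $v\in E$, so that $\hat v=(v,0)$. The form $\gamma_0'-\gamma_0$ vanishes on $(\hat v,\hat v')$ for $v'\in D$, because $y^{(1)}$ agrees on $E\times D$. It vanishes on $(\hat v,(0,r))$ for $r\in\mathcal N$, because $\kappa v=\kappa'v$. Hence it vanishes on $(\hat v,u)$ for every $u\in W_0$.

The vectors $\hat v$ with $v\in E$ form the kernel of the projection $W_0\to\mathcal R_a$. So there is a symmetric matrix $\Delta$ on $\mathcal R_a$ such that
$$\gamma_0'(u)-\gamma_0(u)=r^T\Delta r\quad\text{for all } u=(v,r)\in W_0.$$
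Choose $\lambda>0$ with $\lambda I+\Delta>0$. In $N'$, split each resistor of $\mathcal R_a$ with $\tau=\lambda$. In $N$, pass to an orthonormal eigenbasis of $\lambda I+\Delta$, and split each resistor of $\mathcal R_a$ with $\tau$ equal to its eigenvalue. Then return the new $a$-resistors to the original basis.

By (5.3), $\gamma_0'$ increases by $\lambda\|r\|^2$ and $\gamma_0$ increases by $r^T(\lambda I+\Delta)r$. So the two forms now agree. The resistors just split had zero coordinate in $W_\infty$. Hence $\gamma_\infty$ and $\gamma_\infty'$ are unchanged, and the new $b$-resistors have zero coordinate in both $W_0$ and $W_\infty$.

Finally, repeat this step on $\mathcal R_b$, with the roles of $a$ and $b$ exchanged and with $1/\tau$ in place of $\tau$. This matches the forms at $\infty$ without disturbing those at $0$. ∎

**PROOF OF THEOREM 3.**

**1 ⇒ 2.** Replace $L$ by the identity. This changes neither $K_0$ nor $K_\infty$, so by Lemma 7 it preserves the limiting data.

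**2 ⇒ 3.** Let $N$ be an RLCT network with behavior $\mathcal B$ (Lemma 1), and let $N'$ be the given RLC network. Apply Lemma 9. The modified $N$ has a behavior $\mathcal B'$ satisfying (4.2), where $g$ is the product of the factors $\tau s+1$ from its splittings.

No change of coordinates was applied to $N'$, so the modified $N'$ is a loosely coupled network. Replacing its inductance matrix by the identity gives an RLC network with the same reduced pairs. By Lemma 8, $\mathcal B'$ is the behavior of a loosely coupled network. Lemma B.1 in Appendix B then replaces its windings by two-winding transformers.

**3 ⇒ 1.** The inclusions (4.2) imply that $\mathcal B$ and $\mathcal B'$ have the same controllable part. ∎

**PROOF OF THEOREM 4, 1 ⇔ 2.** Short-circuiting all the windings of an RLCM network gives an RC network with the same $K_0$, and hence the same limiting data at $0$. The converse follows as in the previous proof, using the statements about $0$ alone in Lemmas 8 and 9. Condition 3 is treated in Section 7. ∎

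**PROOF OF THEOREM 5.** By Lemma 7, $D$ and $y^{(0)}$ depend only on $W_0$. This subspace is unchanged if the windings are shorted and the capacitors removed. So the resulting resistor network has impedance $Z(0)$. Similarly, in the loosely coupled case, removing the windings and shorting the capacitors gives a resistor network with admittance $Y(\infty)$. This proves necessity.

Conversely, let $N_0$ be a resistor network with impedance $Z(0)$. By part 3 of Lemma 7, it has the same limiting data at $0$ as $Z$. So part 1 follows from Theorem 4.

For part 2, let $N_\infty$ be a resistor network with admittance $Y(\infty)$. Join each terminal to its node in $N_0$ through an inductor, and to its node in $N_\infty$ through a capacitor. By the first paragraph, this RLC network has impedance $Z(0)$ at zero and admittance $Y(\infty)$ at infinity. Part 3 of Lemma 7 and Theorem 3 complete the proof. ∎

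## 6 Networks with a common ground

In this section the terminals are $0,\dots,n$, and port $j$ lies between terminals $j$ and $0$. We identify a vector of port voltages with a vector $v=(v_0,\dots,v_n)$ of terminal potentials, modulo constants.

**Theorem 10.** *Let $\mathcal B$ be passive and reciprocal. An RLCM network with a common ground realizes $\mathcal B$ up to uncontrollable modes if and only if the limiting data at $0$ satisfy the following four conditions.*

*(a) $D$ consists of the potentials that are constant on each block of some partition of the terminals. In what follows, each block counts as a single terminal $j$, with indicator vector $e_j$.*

*(b) $y^{(0)}(e_j,e_k)\le0$ for $j\ne k$. Join $j$ and $k$ when this inequality is strict, and call the connected components* clusters. *Then $E$ consists of the $v$ that take a constant value $v_A$ on each cluster $A$. Let $1_A$ be the indicator vector of $A$.*

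*(c) $w(A,j):=-y^{(1)}(1_A,e_j)\ge0$ whenever $j\notin A$. We say that $A$* reaches *$j$ if $j\notin A$ and $w(A,j)>0$.*

*(d) On $E$, the form $-y^{(2)}$ is a sum of squares of linear forms of the following two types:*

- *(i) $\sum_Aa_A(v_A-v_j)$, where $j$ is a terminal, $A$ ranges over the clusters that reach $j$, and $a_A\ge0$;*
- *(ii) $\sum_{j\in S}a_jv_j$ with $\sum_{j\in S}a_j=0$, where $S$ is a set of terminals from distinct clusters, and the cluster of each member of $S$ reaches every other member.*

## 7 Proof of the common ground theorem

By the equivalence of conditions 1 and 2 in Theorem 4, we must show that (a)–(d) describe the limiting data at $0$ of RC networks. We first put Lemma 7 into nodal form.

Consider an RC network, and discard any connected component that contains no terminal. For a potential $\psi$ on the nodes, let $\mathcal D(\psi)$ be the power dissipated in the resistors. Call a node *floating* if no path of resistors joins it to a terminal. Let $\psi_j$ minimize $\mathcal D$ subject to the terminal values $e_j$, with $\psi_j=0$ on floating nodes. Then $\psi_j\ge0$, and $\sum_j\psi_j=1$ on the nodes that are not floating.

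For $v\in E$, let $\phi$ minimize the capacitor energy among the potentials that have terminal values $v$ and no voltage across any resistor. Let $q_v(p)=\sum_{p'}C_{pp'}(\phi(p)-\phi(p'))$ be the charge at node $p$, where $C_{pp'}$ is the capacitance between $p$ and $p'$. Part 2 of Lemma 7 becomes
$$
y^{(1)}(v,e_j)=\sum_pq_v(p)\psi_j(p),\qquad
-y^{(2)}(v)=\max_\psi\Big(2\sum_pq_v(p)\psi(p)-\mathcal D(\psi)\Big),\tag{7.1}
$$
where the maximum is over the potentials that vanish at the terminals.

**PROOF OF THEOREM 10.**

**Necessity.** Condition (a) holds with the blocks formed by terminals that share a node. Condition (b) follows by star–mesh elimination. The clusters correspond to the components of the resistor graph that contain terminals.

Let $p$ lie in the component of a cluster $B$. If $v=1_A$ with $A\ne B$, then $\phi\ge0$ by the maximum principle, and $\phi(p)=0$. By linearity,
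$$q_v(p)=-\sum_{A\ne B}\mu_A(p)(v_A-v_B)\quad\text{with }\mu_A(p)\ge0.\tag{7.2}$$
So, for $j\in B$,
$$w(A,j)=\sum_p\mu_A(p)\psi_j(p)\ge0,\tag{7.3}$$
which is condition (c).

For condition (d), delete the terminals from the resistor graph. The maximum in (7.1) is a sum of contributions from the remaining components.

First consider a component that was joined by a resistor to a terminal $j$. Its contribution is $\|G^{-1/2}q_v\|^2$, where $G>0$ is its nodal conductance matrix with the terminals grounded. For large $\beta$ we have $G=\beta(I-M)$, where $M$ has non-negative entries and $\|M\|<1$. The binomial series then shows that $G^{-1/2}$ has non-negative entries. Also, $\psi_j>0$ throughout the component. By (7.2) and (7.3), each entry of $-G^{-1/2}q_v$ is therefore a form of type (i).

The other components are floating. Group them according to the connected components $F$ of the RC subnetwork on the floating nodes. Call a cluster $A$ *adjacent* to $F$ if a capacitor joins $F$ to some node $p_A$ in the resistor component of $A$. The charges on $F$ depend only on the differences between the values $v_A$ of the adjacent clusters. So $F$ contributes a sum of squares of forms $\sum_Aa_Av_A$ in these values, with $\sum_Aa_A=0$.

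For each adjacent $A$, choose a terminal $j_A\in A$ with $\psi_{j_A}(p_A)>0$. If $B$ is another adjacent cluster and $v=1_B$, then $\phi>0$ throughout $F$. Hence $\mu_B(p_A)>0$, and $B$ reaches $j_A$ by (7.3). So these forms are of type (ii), with $S$ the set of the terminals $j_A$.

**Sufficiency.** Take one node for each block in (a), and join $j$ to $k$ by the conductance $-y^{(0)}(e_j,e_k)$. Elements of value zero are omitted. This gives the required $D$ and $y^{(0)}$. By the symmetry of $y^{(1)}$ on $E\times E$, any two distinct clusters satisfy
$$\sum_{j\in B}w(A,j)=\sum_{k\in A}w(B,k).\tag{7.4}$$
Let $\varepsilon>0$ be small. We add one subnetwork for each square in (d).

For a form of type (i), add a node $p$ and join it to $j$ by a resistance $\varepsilon^{-2}$. For each $A$ in the sum, (7.4) provides a terminal $k_A\in A$ that is reached by the cluster of $j$. Join $p$ to $k_A$ by a capacitance $\varepsilon a_A$.

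For a form of type (ii), add two nodes $p,p'$ and join them by a resistance $\varepsilon^{-4}$. Join each $j\in S$ to $p$ by a capacitance $\varepsilon/2+\varepsilon^2a_j$, and to $p'$ by a capacitance $\varepsilon/2-\varepsilon^2a_j$.

In the two cases, $-q_v(p)$ is the given form multiplied by $\varepsilon$ and by $\varepsilon^2$, respectively. So, by (7.1), each subnetwork contributes the required square to $-y^{(2)}$.

The first subnetwork contributes to $w$ as would capacitances $\varepsilon a_A$ between $j$ and $k_A$. The second contributes as would capacitances $\varepsilon/|S|$ between all pairs in $S$. These contributions are $O(\varepsilon)$, and occur only where the required value of $w$ is positive. After subtracting them, we are left with numbers $\tilde w(A,j)\ge0$ that still satisfy (7.4). Let $\sigma_{AB}$ be the common value of the two sums.

Whenever $\sigma_{AB}>0$, join each $j\in B$ to each $k\in A$ by the capacitance $\tilde w(A,j)\tilde w(B,k)/\sigma_{AB}$. This supplies the rest of $w$ and does not affect $y^{(2)}$ on $E$. The values $y^{(1)}(1_A,e_j)$ with $j\in A$ are then also correct, because $\sum_A1_A$ is a constant potential. ∎

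**PROOF OF THEOREM 4, 2 ⇔ 3.** Only 2 ⇒ 3 needs proof. Regard the given RC network as an $(m-1)$-port with a common ground. Its limiting data satisfy (a)–(d). By Carathéodory's theorem, at most $m(m-1)/2$ squares are needed in (d). The construction above then gives an RC network with the same data and at most $m+m(m-1)=m^2$ nodes.

By Lemma 9, the two networks can be modified to have equal reduced pairs at $0$. Returning to the original ports amounts to applying one fixed linear map to the port coordinates of both subspaces $K$. So the reduced pairs remain equal. The modifications preserve the controllable part for either choice of ports. By Lemma 7, the two RC networks therefore have the same limiting data at $0$ for the original ports. ∎

## 8 Examples

Our first example is the two-port with admittance
$$Y(s)=I+\frac{s}{s^2+1}\,aa^T,\qquad a=(2,4)^T.$$
It has no RLC realization, since $Y(1)=\left[\begin{smallmatrix}3&4\\4&9\end{smallmatrix}\right]$ violates (3.1). But $Y(0)=Y(\infty)=I$. So, by Theorem 5, it can be realized with resistors, capacitors and two-winding transformers. We show that *every RLCM network with this admittance has an uncontrollable driving-point behavior.*

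Suppose that such a network has a controllable behavior. Then every trajectory with zero port voltage satisfies $\frac{d^2}{dt^2}i+i=0$. For fixed $v\in\mathbb R^2$, let $r(s),c(s),l(s)$ attain the first minimum in (4.1). These functions are rational, and
$$(v,r,c,l)\in K,\qquad(-Yv,\,r,\,sc,\,l/s)\in K^\perp.\tag{8.1}$$

We claim that $r$ is constant. Short the ports, and put a vector $f$ of current sources across the resistors. The transformed response depends rationally on $s$ and linearly on $f$, and satisfies
$$(0,\tilde r,\tilde c,\tilde l)\in K,\qquad(-\tilde i,\,\tilde r+f,\,s\tilde c,\,\tilde l/s)\in K^\perp.$$
Pairing these vectors with those in (8.1) and subtracting gives $v^T\tilde i=r^Tf$.

Suppose that $r$ has a pole $\lambda$ with $\lambda^2\ne-1$. Choose a smooth source of compact support whose transform does not cancel this pole. After the source has ceased, the causal response is an exponential polynomial. It therefore extends to a source-free trajectory on all of $\mathbb R$. This trajectory has zero port voltage, and its port current contains the exponent $\lambda$, which is a contradiction.

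On the imaginary axis, (8.1) gives $\|r\|^2=\operatorname{Re}(v^TYv)=\|v\|^2$. So $r$ has no pole there or at infinity either, and the claim follows.

Now (4.1) gives, for $s>0$,
$$s\|c\|^2+s^{-1}\|l\|^2=\frac{s}{s^2+1}(a^Tv)^2.\tag{8.2}$$
Contract the windings of the network, and regard the ports as edges. Take $v=(1,0)^T$, and subtract the current vectors in (8.1) at $s=1$ and $s=2$. This gives a circulation that vanishes on the resistors and is a nonzero multiple of $a$ on the ports. Decompose it into cycles that follow the direction of flow. Port 2 carries more flow than port 1, so some cycle consists of port 2 and capacitors only.

Finally, take $v=(2,-1)^T$. Then $c=l=0$ by (8.2). Kirchhoff's voltage law around this cycle says that the voltage at port 2 is zero, which is false. This proves the assertion, and shows that the words "up to uncontrollable modes" cannot be removed from Theorems 3 and 4.

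Our second example is the impedance
$$Z(s)=(s+s^{-1})I+R,\qquad R=R^T\ge0,$$
to be realized with a common ground. Here $Y(s)=sI-s^2R+O(s^3)$. Each terminal is a cluster, and conditions (a)–(c) of Theorem 10 hold. The number $w$ is positive exactly between the ground and each other terminal. So, up to sign, the forms allowed in (d) are $\sum_{j\ge1}a_j(v_j-v_0)$ with all $a_j\ge0$.

Thus *$Z$ is the impedance of an RLCM network with a common ground if and only if $R$ is completely positive*, that is, $R=BB^T$ for a matrix $B$ with non-negative entries.

The same condition applies to loosely coupled networks. To see this, put an inductor in series with each terminal of the RC network from Section 7. This gives the required value $Y(\infty)=0$, so Theorem 3 applies.

The example shows that the second-order coefficient cannot be omitted from Definition 2. Also, recognizing completely positive matrices is NP-hard (Dickinson and Gijben, 2014). So both realizability problems are NP-hard when the number of ports is part of the input.

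## 9 Conclusions

We have shown that, up to uncontrollable modes, the only obstructions to realizing a passive reciprocal multiport with coupled coils lie at zero frequency and, if perfect coupling is excluded, at infinite frequency. When $Z(0)$ and $Y(\infty)$ are finite, the problem reduces to realizing these two matrices with resistors, whatever the degree of $Z$. When perfect coupling is allowed, we obtained a finite test with no such assumption.

Two questions are not settled here. For loosely coupled networks outside the scope of Theorem 5, we have no bound on the size of the RLC network in Theorem 3, and so no decision procedure. Nor have we characterized the behaviors that can be realized with no additional modes at all.

## Appendix A. The limiting data

**PROOF OF LEMMA 7.** By (4.1), the statements at $\infty$ are those at $0$ applied to $K^\perp$. So we consider $s\downarrow0$. Let $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$ denote the bilinear form and seminorm on $K$ associated with $\|r\|^2+s\|c\|^2+s^{-1}\|l\|^2$.

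Suppose that $v$ is not in the projection of $W_0$. Then the values of $l$ with $(v,r,c,l)\in K$ form an affine set that is empty or avoids zero. So $y_s(v)\to\infty$.

Otherwise, let $g_s(v)$ be the minimum in (4.1) subject to the extra constraint $l=0$, and let $x_s(v)=(v,r_s,c_s,0)$ be the minimizer. Then
$$g_s(v)=\min_{r\in\mathcal N}\Big(\|hv\|^2+\|r\|^2+s\gamma_0\big(\hat v+(0,r)\big)\Big).$$
The minimum occurs at $r=-s\kappa v+O(s^2)$. Hence $r_s=hv+O(s)$, the vector $c_s$ is bounded, and
$$g_s(v)=\|hv\|^2+s\gamma_0(\hat v)-s^2\|\kappa v\|^2+O(s^3).\tag{A.1}$$

Let $K_*$ be the subspace of $K$ with zero port voltage. On $K_*$ the form $\langle\cdot,\cdot\rangle_s$ is positive definite. Let $\Pi_s$ be the corresponding orthogonal projection onto $K_*$. Then
$$y_s(v,v')=g_s(v,v')-\langle\Pi_sx_s(v),\Pi_sx_s(v')\rangle_s.$$
Fix a complement in $K_*$ of the subspace with $l=0$. Any $k\in K_*$ can be written $k_0+k_1$, where $k_0$ has $l=0$ and $k_1$ lies in this complement. The $l$-coordinate is injective on the complement, so $\|k_1\|\le\text{const}\cdot\sqrt s\,\|k\|_s$. By minimality, $\langle x_s(v),k_0\rangle_s=0$. Therefore
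$$\|\Pi_sx_s(v)\|_s\le\text{const}\cdot\sqrt s\,(\|r_s\|+s\|c_s\|).$$
This is $O(s^{1/2})$ in general, and $O(s^{3/2})$ if $hv=0$. So $y_s-g_s$ is $O(s)$ on $D\times D$, which together with (A.1) proves part 1. It is also $O(s^2)$ on $E\times D$ and $O(s^3)$ on $E\times E$, which proves part 2.

For part 3, orthogonality and the Cauchy–Schwarz inequality in (4.1) give $z_s(i)\ge2i^Tv-y_s(v)$. Hence
$$\liminf_{s\downarrow0}z_s(i)\ge\sup_{v\in D}\big(2i^Tv-y^{(0)}(v)\big).$$
If $E\ne\{0\}$, then the right-hand side is infinite for some $i$.

If $E=\{0\}$, then the supremum is attained at some $v$ and equals $\|hv\|^2$. Moreover, $i^Tv'=\langle hv,hv'\rangle$ for all $v'\in D$. Thus $(-i,hv,0)\perp K_0$, so $(-i,hv,0,l)\in K^\perp$ for some $l$. By (4.1), $z_s(i)\le\|hv\|^2+s\|l\|^2$. This proves the formula for $Z(0)$. Finally, $D$ and $y^{(0)}$ are recovered from $Z(0)$ by Legendre duality. ∎

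## Appendix B. Two-winding transformers

**Lemma B.1.** *Let $L>0$ be a $k\times k$ matrix. There is a network of two-winding transformers, with $k$ conductively isolated ports, whose driving-point behavior is $v=L\frac d{dt}i$.*

**PROOF.** For small $\varepsilon>0$, the matrix $L$ is a sum of $k$ matrices of the form $aa^T+\varepsilon I$. Series connection adds inductance matrices, so it suffices to realize one such term.

Take $k$ transformers, of which the $j$th has inductance matrix
$$\begin{bmatrix}k&ka_j\\ka_j&ka_j^2+\varepsilon\end{bmatrix}>0.$$
Connect their first windings in parallel, and use their second windings as the ports. Let $u$ be the common voltage of the first windings, and $\iota_j$ their currents. Then $u=k\frac d{dt}(\iota_j+a_ji_j)$ for each $j$, and $\sum_j\iota_j=0$. Hence
$$u=\tfrac d{dt}(a^Ti),\qquad v_j=a_ju+\varepsilon\tfrac d{dt}i_j.$$
Every current $i$ occurs, with $\iota_j=a^Ti/k-a_ji_j$. ∎
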